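# A SHORT PROOF OF THE ZHOU–GUO CRITERION FOR CONVERGENCE OF GENERALIZED STEEPEST DESCENT APPROXIMATION

Claude

*Autonomous unpublished manuscript*

A short proof is given of Zhou and Guo's convergence criterion for generalized steepest descent, for locally bounded quasi-accretive operators satisfying condition (I) in uniformly smooth Banach spaces. Under their restrictions on the initial point and the steps, one inequality shows that the iteration is well defined, that it converges and, when the function in the criterion has a positive linear lower bound, that it obeys an explicit error estimate. Necessity is proved when no intermediate iterate is a second solution, a proviso that is automatic if the solution is unique and cannot be omitted in general.

**Key Words and Phrases:** Quasi-accretive Operator; Generalized Steepest Descent Approximation; Uniformly Smooth Space; Error Estimate.

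## 1. INTRODUCTION

Throughout, $X$ is a real uniformly smooth Banach space and $B_r(x)$ is the closed ball with centre $x$ and radius $r$. The normalized duality mapping $j:X\to X^*$ is determined by

$$\langle x,jx\rangle=\|x\|^2=\|jx\|^2 .$$

It is single-valued and norm-to-norm uniformly continuous on bounded sets (see, e.g., [1, Section 7]). This standard fact is the only result we use without proof.

Let $A:D(A)\subset X\to X$ have a nonempty zero set $N(A)$. It is *quasi-accretive* if $\langle Ax,j(x-p)\rangle\ge0$ for all $x\in D(A)$ and $p\in N(A)$. It satisfies *condition (I)* if equality here forces $Ax=0$. It is *locally bounded* if every point of $D(A)$ is the centre of a ball in $D(A)$ on which $A$ is bounded. We write $\Phi$ for the set of strictly increasing functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$.

Xu and Roach [5] characterized the convergence of the iteration $x_{n+1}=x_n-c_nAx_n$ for everywhere defined, bounded, quasi-accretive operators with condition (I). Related results appear in [3, 6, 7, 9]. Zhou and Guo [8] considered locally bounded operators and the scheme

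$$y_n=x_n-d_nAx_n,\qquad x_{n+1}=x_n-c_nAy_n,\qquad n\ge0, \tag{GSDA}$$

where $c_n,d_n\in[0,1]$. Their result may be stated as follows.

***Theorem* ZG** — *Let $A$ be quasi-accretive and locally bounded and satisfy condition (I), and let $x^*$ be the solution of $Ax=0$. For suitable positive constants $r,M,\delta$, suppose that $x_0\in B_r(x^*)$ and*

(i) $0<c_n+d_n\le T:=\min\{\delta/M,\ r/(4M)\}$ *for all $n$;*

(ii) $\sum_{n=0}^\infty c_n=\infty$;

(iii) $c_n\to0$ *and* $d_n\to0$.

*Then $x_n\to x^*$ if and only if, for some $\phi\in\Phi$,*

$$\langle Az,j(z-x^*)\rangle\ge\phi(\|z-x^*\|)\,\|z-x^*\|\quad\text{for } z=x_n,\ y_n\quad(n\ge0). \tag{C}$$

*If (C) holds with $\inf_{t>0}\phi(t)/t>0$, then $\|x_n-x^*\|^2\le r_1\theta_n$, where $r_1=\max\{r,1\}$ and $\theta_n\to0$.*

The constants are specified in the proof in [8], and we keep them. The ball $B_r(x^*)$ lies in $D(A)$, and $M$ bounds $\|Ax\|$ on it. With

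$$\omega(h)=\sup\{\|ju-jv\|:\ u,v\in B_{2r}(0),\ \|u-v\|\le h\},$$

which is nondecreasing and tends to $0$ with $h$, the number $\delta>0$ is chosen so that

$$\omega(\delta)\le\frac{r\,\phi(r/4)}{8M}. \tag{1}$$

Two points of interpretation matter. First, by (1) the step bound depends on $\phi$, and this is unavoidable (Remark 2). Second, if "the solution" is not understood to be unique, the necessity assertion is false (Remark 1). Theorem 2.1 contains Theorem ZG when the solution is unique. For an arbitrary zero set it proves sufficiency unchanged, and necessity under the weakest possible proviso.

The aim of this note is to simplify the proof. For sufficiency, [8] uses three arguments by contradiction, to confine $y_n$, to confine $x_{n+1}$ and to obtain convergence, and then an auxiliary recursion for the error. The third argument treats an upper limit as a lower limit. It therefore yields only a convergent subsequence, and a fourth argument is needed to complete it. We replace all of these by Lemma 1.1, which has a free scale $\varepsilon$. Taking $\varepsilon=r/4$ confines both sequences, taking $\varepsilon$ small gives convergence, and taking an explicit $\varepsilon$ gives the error estimate. No argument by contradiction, subsequence or lemma on numerical sequences is needed.

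The closest earlier argument known to us is that of Kohlenbach and Powell. The principle that an error must either lie below a threshold or fall by a fixed multiple of the step is their Lemma 3.4 in [1], which generalizes a lemma of Moore and Nnoli [2]. Their application to uniformly smooth spaces takes the iteration to be well defined and concerns operators for which $I-A$ has bounded range. Here the inequality that gives convergence also supplies well-definedness and boundedness. The last line of its proof is the usual derivation of Petryshyn's inequality [4]. Our necessity proof keeps the finite-minimum idea of [8] and reduces the construction to one formula.

Fix $r,M>0$ and $\phi\in\Phi$. For $\varepsilon>0$, call a number $h\ge0$ *$\varepsilon$-small* if

$$h\le\min\{\varepsilon,r\}\qquad\text{and}\qquad 2M\omega(h)\le\varepsilon\phi(\varepsilon).$$

Every $h$ sufficiently close to $0$ has this property.

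*Lemma* 1.1 — Let $u=x-ta$, where $t\ge0$ and $\|a\|\le M$. Let $h$ be $\varepsilon$-small, and let $v\in B_r(0)$ satisfy $\|u-v\|\le h$ and $\langle a,jv\rangle\ge\phi(\|v\|)\|v\|$. Then

$$\|u\|^2\le\max\{4\varepsilon^2,\ \|x\|^2-t\,\varepsilon\phi(\varepsilon)\}. \tag{2}$$

PROOF: If $\|v\|\le\varepsilon$, then $\|u\|\le2\varepsilon$. Otherwise $\langle a,ju\rangle\ge\langle a,jv\rangle-M\omega(h)\ge\frac12\varepsilon\phi(\varepsilon)$, and (2) follows from

$$\|u\|^2+t\langle a,ju\rangle=\langle x,ju\rangle\le\tfrac12\|x\|^2+\tfrac12\|u\|^2. \qquad\square \tag{3}$$

## 2. MAIN RESULT

**Theorem 2.1** — *Let $X$ be a real uniformly smooth Banach space, and let $A:D(A)\subset X\to X$ be quasi-accretive and locally bounded and satisfy condition (I). Let $x^*\in N(A)$, and take any $r,M>0$ such that $B_r(x^*)\subset D(A)$ and $\|Ax\|\le M$ on $B_r(x^*)$. Consider (GSDA) with $x_0\in B_r(x^*)$ and with steps satisfying (ii) and (iii).*

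(a) *If the iteration is defined, $x_n\to x^*$, and no $y_n$ belongs to $N(A)\setminus\{x^*\}$, then (C) holds for some $\phi\in\Phi$.*

(b) *Let $\phi\in\Phi$, and let (i) hold with $\delta$ as in (1). If (C) holds for as long as the iterates lie in $D(A)$, then all $x_n$ and $y_n$ are defined and lie in $B_r(x^*)$, and $x_n\to x^*$.*

(c) *If in (b) we also have $\sigma:=\inf_{t>0}\phi(t)/t>0$, then $\|x_n-x^*\|^2\le r_1\theta_n$ for all $n\ge0$. Here $r_1=\max\{r,1\}$, and the numbers $\theta_n$, given by (5) below, tend to $0$ and depend only on $r,M,\sigma,\omega$ and the steps.*

PROOF: After a translation we may assume $x^*=0$. Write $B=B_r(0)$.

NECESSITY — For large $n$ we have $x_n\in B$, so $\|y_n-x_n\|\le Md_n$ and $y_n\to0$. Let $Z$ be the set of nonzero terms of the two sequences. It contains no zero of $A$, by the proviso and because $Ax_n=0$ implies $x_n=y_n$. Quasi-accretivity and (I) then give $\langle Az,jz\rangle>0$ on $Z$. Put $\phi(0)=0$ and

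$$\phi(t)=t\cdot\min\left(\{1\}\cup\left\{\frac{\langle Az,jz\rangle}{\|z\|^2}:\ z\in Z,\ \|z\|\ge t\right\}\right),\qquad t>0 .$$

The minimum is over a finite set of positive numbers, and this set shrinks as $t$ grows. Hence $\phi\in\Phi$. Taking $t=\|z\|$ gives (C) for $z\in Z$, and (C) is trivial for $z=0$.

SUFFICIENCY — Put

$$h_k=M\sup_{n\ge k}(c_n+d_n),\qquad S_{k,n}=\sum_{i=k}^{n-1}c_i .$$

We apply Lemma 1.1 with $x=x_n$ and $a=Av$, the required bound on $\langle a,jv\rangle$ being (C).

By (i) and (1), $h_0$ is $(r/4)$-small. Suppose $x_n\in B$, so that for $\varepsilon=r/4$ the right side of (2) is at most $r^2$. Since $\|y_n-x_n\|\le h_0$, the lemma with $(u,v,t)=(y_n,x_n,d_n)$ gives $y_n\in B$. Then

$$\|x_{n+1}-y_n\|=\|d_nAx_n-c_nAy_n\|\le h_n\le h_0,$$

and the lemma with $(u,v,t)=(x_{n+1},y_n,c_n)$ gives $x_{n+1}\in B$. So all iterates are defined and lie in $B$.

Now let $\varepsilon>0$ be arbitrary, and take any $k$ for which $h_k$ is $\varepsilon$-small. Such $k$ exist by (iii). For $n\ge k$ the second application of the lemma reads

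$$\|x_{n+1}\|^2\le\max\{4\varepsilon^2,\ \|x_n\|^2-c_n\varepsilon\phi(\varepsilon)\},$$

and induction gives

$$\|x_n\|^2\le\max\{4\varepsilon^2,\ r^2-\varepsilon\phi(\varepsilon)S_{k,n}\},\qquad n\ge k. \tag{4}$$

By (ii), $\|x_n\|\le2\varepsilon$ for all large $n$. Thus $x_n\to0$.

ERROR ESTIMATE — For $k<n$ put

$$E_{k,n}=\max\left\{h_k^2,\ \frac{2M\omega(h_k)}{\sigma},\ \frac{r^2}{\sigma S_{k,n}}\right\},$$

with $E_{k,n}=\infty$ if $S_{k,n}=0$. When it is finite, take $\varepsilon^2=E_{k,n}$. Since $\varepsilon\phi(\varepsilon)\ge\sigma\varepsilon^2$ and $h_k\le r/4$, the number $h_k$ is $\varepsilon$-small, and (4) gives $\|x_n\|^2\le4E_{k,n}$. Hence $\|x_n\|^2\le r_1\theta_n$ with

$$\theta_n=\frac1{r_1}\min\{r^2,\ 4E_{0,n},\ \dots,\ 4E_{n-1,n}\}. \tag{5}$$

Finally, $\theta_n\to0$ because $\lim_{k\to\infty}\lim_{n\to\infty}E_{k,n}=0$. $\square$

The following remarks justify the form of the statement and play no part in its proof.

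*Remark* 1: Condition (C) itself implies that no $y_n$ lies in $N(A)\setminus\{x^*\}$, so the proviso in (a) is the weakest possible. It cannot be omitted, however small the ball and the step bound are.

Let $X=\mathbb R$ and $x^*=0$, with $Ax=1$ for $x>0$ and $Ax=0$ for $x\le0$. This operator is bounded and quasi-accretive and satisfies (I). Given $x_0>0$ and $T\in(0,1]$, choose an integer $m\ge1$ with $s:=x_0/m\le T/3$. Let $c_n=s$ for $n\le m$ and $c_n=s/n$ for $n>m$. Let $d_{m-1}=2s$, and let all other $d_n$ be $0$.

Then $0<c_n+d_n\le T$, and (ii) and (iii) hold. We find $x_{m-1}=x_m=s$, $y_{m-1}=-s$, and $x_n=0$ for $n>m$. So $x_n\to x^*$, but (C) at $y_{m-1}$ would require $0\ge s\phi(s)$.

*Remark* 2: In (b), the step bound cannot be made independent of $\phi$, even if it may depend on $x_0$.

Regard $X=\mathbb C$ as a real Hilbert space. Let $g:\mathbb R\to(0,1]$ equal $m^{-1/2}$ on the dense set $\mathbb Q+m\sqrt2$ for $m=1,2,\dots$, and equal $1$ elsewhere. Put $Az=(g(|z|)+i)z$. Then $|Az|\le\sqrt2\,|z|$ and $\langle Az,z\rangle=g(|z|)|z|^2$, so $A$ satisfies our hypotheses and $N(A)=\{0\}$.

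Given $x_0\ne0$ and $T\in(0,1]$, put $\alpha_n=(n+m)^{-1/2}$, with the integer $m$ so large that $4\alpha_0\le T$. Let $d_n=0$. If $x_n\neq0$, the function $c\mapsto|x_n-cAx_n|$ is positive, continuous and nonconstant on $[3\alpha_n,4\alpha_n]$. We can therefore choose $c_n$ successively in these intervals so that $g(|x_{n+1}|)=\alpha_{n+1}$. Then $0<c_n\le T$, and (ii) and (iii) hold. For $n\ge1$,

$$|x_{n+1}|^2=\big((1-c_n\alpha_n)^2+c_n^2\big)|x_n|^2\ge(1+3\alpha_n^2)|x_n|^2\ge\frac{\alpha_n^2}{\alpha_{n+1}^2}|x_n|^2 .$$

Hence $\beta:=\inf_{n\ge0}g(|x_n|)|x_n|>0$. Condition (C) holds with $\phi(t)=\beta t/(1+t)$, and yet $|x_n|\ge\beta/\alpha_n\to\infty$.

*Remark* 3: The sequence (5) differs from the one proposed inside the proof in [8]. With $x^*=0$ and $p_n=\|jx_{n+1}-jy_n\|$, that sequence is defined by $\theta_0=1$ and $\theta_{n+1}=(1-2\sigma c_n)\theta_n+2Mc_np_n$. It does not always bound the error. Take $X=\mathbb R$, $Ax=x$, $r=M=\sigma=x_0=1$, a small $d_0>0$, and $c_0=d_0/(1-d_0)$. Then $x_1=y_0=1-d_0$ and $p_0=0$, so $\theta_1=1-2c_0<x_1^2$.

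A correct recursion of the same kind follows from (3). In the setting of (c) we have $\langle Ay_n,jx_{n+1}\rangle\ge\sigma\|y_n\|^2-Mp_n$ and $\|y_n\|^2\ge\|x_n\|^2-2rMd_n$, whence

$$\|x_{n+1}\|^2\le(1-2\sigma c_n)\|x_n\|^2+2Mc_n(p_n+2\sigma rd_n).$$
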